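# A 3/2 power law for the secrecy exponent of a fully quantum Gel'fand-Pinsker wiretap channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the secrecy exponent of Anshu, Hayashi and Warsi for the fully quantum Gel'fand-Pinsker wiretap channel can be improved when the decoding error is only required to vanish. We consider channels in which Bob receives Alice's classical input and Eve receives the channel state, rotated by a unitary that depends on the input. For these channels their rate equals the secrecy capacity $C$.

Our main result concerns a family with one input bit and one mixed qubit of state, rotated through a sufficiently small angle in either direction. The optimal secrecy exponent over all codes is $(c_*+o(1))(C-R)^{3/2}$ as the rate $R$ increases to $C$, where $c_*$ is given by an elliptic integral. The single-letter bound of Anshu, Hayashi and Warsi is $O((C-R)^2)$ on this family, while classical channels of the same form have exponent at least $C-R$. Under a full-rank assumption, we also achieve the power $3/2$ for phase-covariant channels of this form in every dimension.

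## I. Introduction

The wiretap channel was introduced by Wyner [2] and extended to quantum systems in [3], [4]. Gel'fand and Pinsker [5] studied channels whose random state is known in advance to the sender. In the quantum version, due to Dupuis [6], the sender holds a purification of the state. Chen and Vinck [7] combined the two classical models, and Goldfeld, Cuff and Permuter [8] improved their rate by superposition coding.

Anshu, Hayashi and Warsi [1] extended the rate of [8] to the fully quantum model. They also proved that the leakage to the eavesdropper decays exponentially, with an exponent given by sandwiched Rényi divergences. They give no converse for either the rate or the exponent.

More is known without a channel state. Achievable secrecy exponents appear in [9], [10]. Exact exponents are known for random code ensembles [11], [12], for privacy amplification of a given source at high rates [13], and for private communication above capacity [14]. These results do not bound the leakage of an arbitrary code below capacity when the sender can steer the channel state. Close to capacity one usually expects an exponent quadratic in $C-R$, as in classical-quantum channel coding with positive dispersion [15].

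We study *controlled-unitary channels*. Alice chooses a symbol $x$, Bob receives $x$, and Eve receives the channel state after a unitary $G_x$. A short argument shows that the rate of [1] cannot be improved for these channels (Theorem 1). This is a quantum counterpart of the semi-deterministic case in [8, Remark 7].

The exponent can be improved by an unbounded factor, and for a family of qubit channels we determine its leading term at capacity (Theorem 2). That term is $c_*(C-R)^{3/2}$, and the converse holds for all codes. The single-letter exponent of [1] is at most quadratic on this family (Corollary 1), and classical controlled-unitary channels have an exponent that is at least linear (Theorem 1). Theorem 3 extends the achievability of the power $3/2$ to phase-covariant channels with full-rank marginals.

The fractional power comes from two typicality constraints that do not commute, one for the channel state and one for Eve. The difficulty of imposing such constraints together is familiar from simultaneous smoothing [16]. Here we compute its cost.

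For this we use a tridiagonal operator that commutes with both typical projectors. This operator is due to Perlstadt [17] and Perline [18]; see [19] for a recent account. The idea of estimating exponentially small eigenvalues through a commuting operator is taken from the work of Slepian [20] and of Tracy and Widom [21]. Our encoder uses Uhlmann's theorem as in [1], preceded by a fast decreasing polynomial in the sense of [22]. The converse begins with a symmetry reduction similar to that in [23].

## II. Preliminaries

Hilbert spaces are finite dimensional and logarithms are natural. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Hilbert–Schmidt norm. Expressions such as $\{O\ge u\}$ denote spectral projectors. The map $\Delta$ keeps the diagonal of a matrix in the standard basis. The Pauli matrices are $\mathsf X,\mathsf Y,\mathsf Z$. The entropy of the distribution $(\frac{1+u}2,\frac{1-u}2)$ is $\eta(u)$, so $\eta'(u)=-\operatorname{artanh}u$.

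**Definition 1.** For positive operators, the fidelity and the Bures distance are given by
$$\mathrm F(O,O')=\|\sqrt O\sqrt{O'}\|_1,\qquad \mathrm B(O,O')^2=\operatorname{Tr}O+\operatorname{Tr}O'-2\mathrm F(O,O').$$
For states, the purified distance is $\mathrm P=\sqrt{1-\mathrm F^2}\le\mathrm B$. The sandwiched Rényi divergence is
$$\underline{\mathrm D}_{1+\alpha}(\rho\|\sigma)=\frac1\alpha\ln\operatorname{Tr}\Big(\sigma^{-\frac{\alpha}{2(1+\alpha)}}\rho\,\sigma^{-\frac{\alpha}{2(1+\alpha)}}\Big)^{1+\alpha}.$$

**Fact 1** (Uhlmann [24]). Let $O=aa^\dagger$, where $a$ has at least as many columns as rows. Then $\mathrm B(O,O')$ is the minimum of $\|a-a'\|_2$ over $a'$ with $a'a'^\dagger=O'$. This has the following standard consequences.

- $\mathrm B$ is a metric and does not increase under channels.
- $\mathrm B(\sum_iO_i,\sum_iO_i')^2\le\sum_i\mathrm B(O_i,O_i')^2$.
- Every extension of $O$ is within distance $\mathrm B(O,O')$ of some extension of $O'$.
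- For a projector $Q$, we have $|\sqrt{\operatorname{Tr}QO}-\sqrt{\operatorname{Tr}QO'}|\le\mathrm B(O,O')$ and $\mathrm B(O,QOQ)^2\le\operatorname{Tr}(1-Q)O$.

**Fact 2.** If $\operatorname{supp}O\subseteq\operatorname{supp}O'$, then
$$\mathrm B(O,O')^2\le\|\sqrt O-\sqrt{O'}\|_2^2\le\operatorname{Tr}(O-O')^2O'^{-1}.$$
The second inequality follows by expanding in the two eigenbases and using $(\sqrt x-\sqrt y)^2\le(x-y)^2/y$.

**Fact 3** (Schur–Weyl duality and [25]). We have $(\mathbb C^2)^{\otimes n}=\bigoplus_j\mathcal V_j\otimes\mathbb C^{d_j}$, where $\mathcal V_j$ is the spin-$j$ space and $d_j=e^{n\eta(2j/n)+O(\ln n)}$. If the Bloch vector of $\rho$ has length $\beta$, then the weight of block $j$ in $\rho^{\otimes n}$ is at most $e^{-n(2j/n-\beta)^2/2+O(\ln n)}$.

**Fact 4** (Classical limit of spin, see [26]). Let $\pi_n$ be states on $\mathcal V_j$ with $2j/n\to\beta>0$. Along a subsequence, there is a probability measure $\mathbb P$ on the sphere of radius $\beta$ with the following property. The distribution in $\pi_n$ of each Hermitian polynomial in $\frac1n\sum_i\mathsf X_i$, $\frac1n\sum_i\mathsf Y_i$, $\frac1n\sum_i\mathsf Z_i$ converges weakly to the distribution under $\mathbb P$ of the same polynomial in the coordinates.

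**Fact 5** (Kac–Murdock–Szegő [27], [28]). Let $T_N$ be real symmetric tridiagonal $N\times N$ matrices. Suppose that their $k$th diagonal and off-diagonal entries are $f_0(k/N)+o(1)$ and $f_1(k/N)+o(1)$ uniformly in $k$, with $f_0,f_1$ continuous. Then their empirical eigenvalue distribution converges weakly to the law of $f_0(x)+2f_1(x)\cos\varphi$, where $(x,\varphi)$ is uniform on $[0,1]\times[0,\pi]$.

## III. Main result

**Definition 2** (Channels). A *controlled-unitary channel* is specified by a state $\sigma$ on $S$ and finitely many unitaries $G_x:S\to E$. Alice holds a purification of $\sigma$. The channel measures her input in the basis $\{|x\rangle\}$, gives $x$ to Bob, and gives $S$ to Eve after applying $G_x$.

The channel is *classical* if $\sigma$ is diagonal and each $G_x$ is a permutation matrix. It is *phase-covariant* if $S=\mathbb C^d$ with $d\ge2$, $\sigma$ is diagonal, and $G_x=\mathsf Z^xG\mathsf Z^{-x}$ for $x\in\mathbb Z_d$. Here $G$ is any unitary and $\mathsf Z=\sum_{a=0}^{d-1}e^{2\pi ia/d}|a\rangle\langle a|$.

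For message $m$, an encoder produces a state $\sum_{x^n}|x^n\rangle\langle x^n|\otimes\omega_{m,x^n}$ on $X^nS^n$ with $\sum_{x^n}\omega_{m,x^n}=\sigma^{\otimes n}$. Conversely, Alice can produce every such state by measuring her purifying system.

**Definition 3** (Codes and secrecy exponent). As in [1], an $(n,M_n,\varepsilon_n,\delta_n)$ code sends a uniform message $M$ with $M_n$ values, has decoding error at most $\varepsilon_n$, and satisfies $\mathrm P(\rho_{ME^n},\rho_M\otimes\rho_{E^n})\le\delta_n$. The secrecy capacity $C$ is the supremum of the rates attainable with $\varepsilon_n,\delta_n\to0$. The *secrecy exponent* is
$$e_{\rm s}(R)=\sup\ \liminf_{n\to\infty}\Big(-\frac1n\ln\delta_n^2\Big),$$
where the supremum is over all sequences of codes with $\liminf\frac1n\ln M_n\ge R$ and $\varepsilon_n\to0$.

**Theorem 1.** *For every controlled-unitary channel, the rate of [1, Theorem 1] is optimal and*
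$$C=\max_{\rho_{XS}:\ \rho_S=\sigma}\min\{H(X|S),H(X|E)\},\tag{1}$$
*where $X$ is classical. If the channel is classical, then $e_{\rm s}(R)\ge C-R$ for $0<R<C$.*

For a phase-covariant channel, averaging over the symmetry decreases neither conditional entropy, by concavity. We may therefore take $X$ uniform and $\rho_{S|x}=\mathsf Z^x\rho\mathsf Z^{-x}$. This gives
$$C=\ln d-\min_{\rho:\ \Delta(\rho)=\sigma}\Big[\max\big\{H(\sigma),H(\Delta(G\rho G^\dagger))\big\}-H(\rho)\Big].\tag{2}$$

Our main example is the phase-covariant qubit channel $\mathcal N_{z,\vartheta}$ with
$$\sigma=\tfrac12(1+z\mathsf Z),\qquad G_0=e^{i\vartheta\mathsf Y},\qquad G_1=e^{-i\vartheta\mathsf Y},$$
where $0<\vartheta<\pi/4$ and $0<z<\cos\vartheta$. Define
$$b=\frac z{\cos\vartheta},\qquad p=\operatorname{artanh}z,\qquad w=\frac{\operatorname{artanh}b}{2p\cos\vartheta},\qquad\chi_*=\eta(z)-\eta(b),$$
and
$$\Psi(s,t)=\int_0^{\min\{s,t\}}\sqrt{\frac{(s-a)(t-a)}a}\,da .$$

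**Theorem 2.** *Suppose that $w<1$. Then $\mathcal N_{z,\vartheta}$ has secrecy capacity $C=\ln2-\chi_*$, and*
$$\lim_{R\uparrow C}\frac{e_{\rm s}(R)}{(C-R)^{3/2}}=c_*:=\frac{\max\{\Psi(s,t):\ s,t\ge0,\ (1-w)s+wt=1\}}{p^{3/2}\sqrt z\,\sin\vartheta}.\tag{3}$$
*The same limit holds if Definition 3 requires only $\limsup\varepsilon_n<1$ of the codes defining $e_{\rm s}$.*

For each $z\in(0,1)$ the assumptions hold for all small $\vartheta>0$, since $w\to\frac12$. They also hold for $z=\frac12$ and $\vartheta=\frac\pi6$, where $w\approx0.692$, $C\approx0.647$ and $c_*\approx9.8$.

The form of (3) can be understood as follows. After symmetrization, a code is described by the state of a large spin. Covering the channel state confines the spin to one spherical cap, and secrecy confines it to another. At capacity the two caps touch. At rate $C-g$ they meet in a lens whose width has order $g$ and whose length has order $\sqrt g$. No vector lies exactly in both caps, and the exponent of the unavoidable error has the order of the area of the lens. The variables $s$ and $t$ are the rescaled margins to its two sides.

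**Theorem 3.** *Consider a phase-covariant channel with $\sigma$ invertible. Suppose that $\Delta(G\rho G^\dagger)$ is invertible for every minimizer $\rho$ in (2). Then there is $c>0$ such that $e_{\rm s}(R)\ge c\,(C-R)^{3/2}$ for all $R<C$ sufficiently close to $C$.*

We now compare with [1]. Applied to an i.i.d. state $\rho_{UVAS}^{\otimes n}$, Theorem 2 of that paper gives the following exponent for $\delta_n^2$, in its notation:
$$\begin{aligned}\alpha\min\big\{&r-\underline{\mathrm D}_{1+\alpha}(\rho_{US}\|\rho_U\otimes\rho_S),\\&R_1+r-\underline{\mathrm D}_{1+\alpha}(\rho_{UVS}\|\rho_{UV}\otimes\rho_S),\\&R_1-\underline{\mathrm D}_{1+\alpha}(\rho_{UVE}\|\rho_{V-U-E})\big\}.\end{aligned}\tag{4}$$
Here $U,V$ are classical and $\rho_{V-U-E}=\sum_up_U(u)|u\rangle\langle u|\otimes\rho_{V|u}\otimes\rho_{E|u}$. Let $e_{\rm AHW}(R)$ be the supremum of (4) over $\alpha\in(0,1)$, over $\rho_{UVAS}$ with $\rho_S=\sigma$, and over $r,R_1>0$ satisfying the decoding conditions $R+R_1+r<I(UV;B)$ and $R+R_1<I(V;B|U)$.

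**Corollary 1.** *Under the assumptions of Theorem 2, $e_{\rm AHW}(R)=O((C-R)^2)$. Hence $e_{\rm s}(R)/e_{\rm AHW}(R)\to\infty$ as $R\uparrow C$.*

The corollary is proved in the Appendix. We begin with single-shot bounds.

## IV. Code construction and converse in single-shot form

**Lemma 1.** *Consider one use of a controlled-unitary channel. Let $\omega_x\ge0$ satisfy $\|\omega_x\|\le\gamma$ and $\bar\omega:=\sum_x\omega_x\le\sigma$. Let $\Pi_E$ be a projector on $E$, and suppose that $\bar\omega$ and $\Pi_E$ have rank at most $D$. For a positive integer $\mathsf M$, put*
$$\xi=\sum_x\operatorname{Tr}(1-\Pi_E)G_x\omega_xG_x^\dagger,\qquad\nu=\xi+2\mathsf M\gamma D.$$
*Then there is a code with $\mathsf M$ messages such that $\sqrt{1-\varepsilon}\ge\sqrt{\operatorname{Tr}\bar\omega}-\sqrt\nu$ and $\delta^2\le12\nu$.*

*Proof.* **The codebook and decoding:** Assign each $x$ an independent uniform label $\hat m(x)\in\{1,\dots,\mathsf M\}$. Bob outputs this label. For a family of operators $O_x$, write $O[m]=\mathsf M\sum_{x:\hat m(x)=m}O_x$. Let $\omega'_x=G_x\omega_xG_x^\dagger$ and $\omega''_x=\Pi_E\omega'_x\Pi_E$, and define
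$$b_1=\mathrm B(\omega[m],\bar\omega),\qquad b_2=\mathrm B(\omega'[m],\omega''[m]),\qquad b_3=\mathrm B\Big(\omega''[m],\sum_x\omega''_x\Big).$$

**Encoding:** Fix a symbol $x_0$ and consider
$$\Theta_m=\mathsf M\sum_{x:\hat m(x)=m}|x\rangle\langle x|\otimes\omega_x+|x_0\rangle\langle x_0|\otimes(\sigma-\bar\omega).$$
Its marginal on $S$ is within $b_1$ of $\sigma$. By Fact 1, some extension of $\sigma$ is within $b_1$ of $\Theta_m$, and this remains true after measuring $X$. Alice prepares that extension.

**Average performance:** Independence of the labels gives
$$\mathbb E(\omega[m]-\bar\omega)^2=(\mathsf M-1)\sum_x\omega_x^2\le\mathsf M\gamma\,\bar\omega .$$
Thus $\mathbb Eb_1^2\le\mathsf M\gamma D$ by Fact 2, and likewise $\mathbb Eb_3^2\le\mathsf M\gamma D$. Fact 1 gives $\mathbb Eb_2^2\le\xi$.

**Existence of a good code:** Fix labels for which the average of $b_1^2+b_2^2+b_3^2$ over $m$ is at most $\nu$. The correctly decoded part of $\Theta_m$ has average trace at least $\operatorname{Tr}\bar\omega$. Fact 1 then gives the bound on $\varepsilon$.

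Eve's state for message $m$ is within $b_1+b_2+b_3$ of $\Xi=\sum_x\omega_x''+G_{x_0}(\sigma-\bar\omega)G_{x_0}^\dagger$, which does not depend on $m$. Hence $\mathrm B(\rho_{ME},\rho_M\otimes\Xi)^2\le3\nu$. Monotonicity and the triangle inequality give $\delta\le2\sqrt{3\nu}$. ∎

**Remark** (Covariant form). For $n$ uses of a phase-covariant channel we will choose a matrix $W$ that commutes with permutations of the systems. We then take $\omega_{x^n}=d^{-n}\mathsf Z^{x^n}WW^\dagger\mathsf Z^{-x^n}$, where $\mathsf Z^{x^n}=\bigotimes_i\mathsf Z^{x_i}$. For diagonal $\Pi_E$ this gives
$$\bar\omega=\Delta(WW^\dagger),\qquad\gamma=d^{-n}\|W\|^2,\qquad\xi=\|(1-\Pi_E)G^{\otimes n}W\|_2^2 .\tag{5}$$
The diagonal of $WW^\dagger$ is constant on type classes. To obtain $\bar\omega\le\sigma^{\otimes n}$ and $\operatorname{Tr}\bar\omega\to1$, after rescaling $W$ by $1-o(1)$, it is therefore enough that
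$$\|W\|_2\to1,\qquad\|Q_uW\|_2^2\le(1+o(1))\operatorname{Tr}Q_u\sigma^{\otimes n},\tag{6}$$
uniformly over the type projectors $Q_u$.

**Lemma 2.** *For every $(n,\mathsf M,\varepsilon,\delta)$ code for a phase-covariant channel, there are $\Omega,\Omega'\ge0$ and a diagonal state $\tau$ such that $\operatorname{Tr}\Omega\ge1-\varepsilon$, $\operatorname{Tr}\Omega'\le4\delta^2$, and*
$$\Delta(\Omega)\le\sigma^{\otimes n},\qquad\Omega\le\frac{d^n}{\mathsf M}\sigma^{\otimes n},\qquad G^{\otimes n}\Omega\,G^{\dagger\otimes n}\le\frac{2d^n}{\mathsf M}\tau+\Omega' .\tag{7}$$

*Proof.* We write $x$ for $x^n$. Bob's output is classical, so we may assume that his decoder is a function $\hat m(x)$. Put
$$\Omega=\frac1{\mathsf M}\sum_x\mathsf Z^{-x}\omega_{\hat m(x),x}\mathsf Z^x .$$
Its trace is the probability of correct decoding. The first two inequalities in (7) follow from $\sum_x\omega_{m,x}=\sigma^{\otimes n}$.

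The blocks $a_{m,x}=G_x\omega_{m,x}^{1/2}$ satisfy $\sum_xa_{m,x}a_{m,x}^\dagger=\rho_{E^n|m}$. Fact 1 gives blocks $a'_{m,x}$ with $\sum_xa'_{m,x}a'^\dagger_{m,x}=\rho_{E^n}$ and
$$\frac1{\mathsf M}\sum_{m,x}\|a_{m,x}-a'_{m,x}\|_2^2=2-2\mathrm F(\rho_{ME^n},\rho_M\otimes\rho_{E^n})\le2\delta^2 .$$
Each block satisfies $aa^\dagger\le2\rho_{E^n}+2(a-a')(a-a')^\dagger$. Take $m=\hat m(x)$, conjugate by $\mathsf Z^{-x}$, sum over $x$, and divide by $\mathsf M$. Since $\mathsf Z^{-x}G_x=G^{\otimes n}\mathsf Z^{-x}$, we obtain the third inequality with $\tau=\Delta(\rho_{E^n})$. ∎

## V. Asymptotic analysis

From now on $g=C-R$. We always let $n\to\infty$ before $g\to0$, so error terms in $n$ may depend on $g$.

### A. Proof of Theorem 1

The rate (1) is obtained from [1, Theorem 1] with $V=X$ and $U$ constant. For the converse, let $F$ stand for either $S$ or $E$. Then
$$(1-o(1))\ln M_n-O(1)\overset{a}\le H(M|F^n)-H(M|X^n)\overset{b}\le H(X^n|F^n)\overset{c}\le nH(X|F)_{\bar\rho},$$
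where $\bar\rho$ is the average of the single-position states. Step $a$ uses Fano's inequality, together with the independence of $M$ and $S^n$ when $F=S$, and with secrecy and continuity of conditional entropy when $F=E$. Step $b$ uses the chain rule and the fact that $M$ and $X^n$ are classical. Step $c$ uses subadditivity and concavity. Since $\bar\rho_S=\sigma$, this proves (1).

For a classical channel, dephasing $S$ also dephases $E$ and decreases neither conditional entropy. The optimizer can thus be taken to be a distribution $q_{XS}$. Let $\omega_{x^n}$ be the diagonal operator given by $q^{\otimes n}(x^n,\cdot)$ restricted to jointly typical pairs, and let $\Pi_E$ project onto Eve's outputs for all such pairs. Lemma 1 applies with
$$\operatorname{Tr}\bar\omega\to1,\qquad\xi=0,\qquad\gamma=e^{-nH(XS)+o(n)},\qquad D=e^{n\max\{H(S),H(E)\}+o(n)}.$$
As $H(XS)=H(XE)$, we have $\gamma D=e^{-nC+o(n)}$. Hence $e_{\rm s}(R)\ge C-R$. ∎

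### B. Preparation

Consider $\mathcal N_{z,\vartheta}$ with $w<1$. Here $G=G_0$ and $G^\dagger\mathsf ZG=\cos2\vartheta\,\mathsf Z+\sin2\vartheta\,\mathsf X$. A state $\rho$ in (2) has Bloch vector $(y,y',z)$. The third coordinate of $G\rho G^\dagger$ is
$$z_E(y)=z\cos2\vartheta+y\sin2\vartheta .$$
Setting $y'=0$ preserves $z_E$ and can only increase $H(\rho)$. For $y'=0$, the quantities $\ln2-H(X|S)$ and $\ln2-H(X|E)$ are
$$\chi_S(y)=\eta(z)-\eta\big(\sqrt{y^2+z^2}\big),\qquad\chi_E(y)=\eta(z_E(y))-\eta\big(\sqrt{y^2+z^2}\big).$$
Both are convex, by concavity of conditional entropy. At $y_*=z\tan\vartheta$ we have $z_E=z$ and $\sqrt{y_*^2+z^2}=b$. Using $\eta'(z)=-p$ and $\eta'(b)=-2wp\cos\vartheta$, the tangent lines at $y_*$ give
$$\chi_S(y)\ge\chi_*+wp\sin2\vartheta\,(y-y_*),\qquad\chi_E(y)\ge\chi_*-(1-w)p\sin2\vartheta\,(y-y_*).\tag{8}$$
Consequently $C=\ln2-\chi_*$, and every $\rho_{XS}$ with $\rho_S=\sigma$ satisfies
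$$(1-w)H(X|S)+wH(X|E)\le C.\tag{9}$$

Next let $J=\frac1n\sum_i\mathsf Z_i$ and $J'=G^{\dagger\otimes n}JG^{\otimes n}$. Given $\zeta\in(0,1)$, let $\zeta_n\to\zeta$ be midpoints between consecutive eigenvalues of $J$. Define
$$A=J-\zeta_n,\quad A'=J'-\zeta_n,\quad\Pi=\{A>0\},\quad\Pi'=\{A'>0\},\quad T=\tfrac12(AA'+A'A).$$
On $\mathcal V_j$, each of $A,A'$ has simple eigenvalues spaced by $2/n$. Each is tridiagonal, with nonzero off-diagonal entries, in the eigenbasis of the other.

The entry of $T$ between neighbouring eigenvalues $a,\tilde a$ of $A$ is $(a+\tilde a)/2$ times the corresponding entry of $A'$. It vanishes exactly where $A$ changes sign. So $T$ commutes with $\Pi$ and, by symmetry, with $\Pi'$ [17], [18]. On $\Pi\mathcal V_j$ it is an irreducible tridiagonal matrix and has simple spectrum. Its unit eigenvectors $v\in\Pi\mathcal V_j$ therefore diagonalize $\Pi(1-\Pi')\Pi$, with eigenvalues
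$$\ell(v)=\|(1-\Pi')v\|^2 .$$

To describe these eigenvalues, put
$$\Phi(\mu,h)=\int_0^{\mu/2}\sqrt{(h/a+a-\mu)_+}\,da .$$
This function is continuous and nondecreasing in $h$. It satisfies $\Phi(g\mu,g^2h)=g^{3/2}\Phi(\mu,h)$ and $\Phi(s+t,st)=\Psi(s,t)$.

**Lemma 3.** *Fix $L>0$. Let $|\beta-b|\le Lg$, $|\zeta-z|\le Lg$ and $\mu:=2(\beta\cos\vartheta-\zeta)>0$. Along a sequence with $n\to\infty$ and $2j/n\to\beta$, let $v\in\Pi\mathcal V_j$ be unit eigenvectors of $T$ whose eigenvalues tend to $h>0$. Then every limit point of $-\frac1n\ln\ell(v)$ equals*
$$\frac{\Phi(\mu,h)}{\sqrt z\sin\vartheta}+o(g^{3/2})$$
*as $g\to0$, uniformly in $\beta,\zeta,h$.*

**Lemma 4.** *Let $J_1,J_2$ be spin components, normalized like $J$, along directions at angle $2\psi\in[0,\pi]$. If $x=\frac{u_1+u_2}2-\frac{2j}n\cos\psi$ lies in $(0,1]$, then on $\mathcal V_j$*
$$\|\{J_1\ge u_1\}\{J_2\ge u_2\}\|\le e^{-nx^{3/2}/2}.$$

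**Lemma 5.** *For small $g$, put $z_\pm=z\pm g^{7/8}$. There are real polynomials $f_n$ of degree at most $g^{9/8}n$ such that, as $n\to\infty$:*

1. *$|f_n|\le1+o(1)$ on $[-1,z_+]$;*
2. *$f_n\to1$ uniformly on $|u-z|\le L/\sqrt n$, for every fixed $L$;*
3. *$f_n(u)^2\le n^{o(1)}e^{-n(u-z)^2/(1-z^2)}$ uniformly on $[z_-,z_+]$.*

These lemmas are proved in Sections VI and VII. We first deduce Theorem 2 from them.

### C. Proof of Theorem 2: converse

Take codes of rate at least $C-g$ with $\limsup\varepsilon_n<1$ and $\delta_n^2\le e^{-n\mathsf e}$, where $0<\mathsf e\le g^{5/4}$. We show that $\mathsf e\le c_*g^{3/2}+o(g^{3/2})$, with an error term that does not depend on the codes. For small $g$ this excludes $\mathsf e=g^{5/4}$, and hence every larger exponent. We pass to subsequences freely.

**Reduction to one spin:** Let $\Omega$ be given by Lemma 2. Choose a block $j$ in which its weight is at least $(1-\varepsilon_n)/(n+1)$. Let $\pi_n$ be the normalized reduced state of this block on $\mathcal V_j$, and suppose that $2j/n\to\beta$.

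The projector onto spin $j$ and $J=u$ commutes with permutations and has rank $d_j$. Its diagonal entries are therefore at most $d_j/\binom n{n(1+u)/2}$, and so is its expectation in any diagonal state. Also $2^n/M_n\le e^{n(\chi_*+g)+o(n)}$. The three inequalities in (7), with Hoeffding's inequality for the first, give the following bounds in $\pi_n$:
$$\Pr\{J=u\}\le e^{-n(u-z)^2/2+o(n)},\tag{10}$$
$$\Pr\{J=u\}\le e^{n(\chi_*+g+\eta(\beta)-\eta(u))+o(n)},\tag{11}$$
$$\Pr\{J'=u\}\le e^{n(\chi_*+g+\eta(\beta)-\eta(u))+o(n)}+e^{-n\mathsf e+o(n)}.\tag{12}$$

**Location of the spin:** By (10), $\beta\ge z$. Let $\mathbb P$ be the measure from Fact 4. By (10)–(12), every point of its support has the form $(y,y',z)$ with
$$\max\{\eta(z),\eta(z_E(y))\}\le\chi_*+g+\eta(\beta).\tag{13}$$
Since $\sqrt{y^2+z^2}\le\beta$, both $\chi_S(y)$ and $\chi_E(y)$ are at most $\chi_*+g$. Then (8) gives $y=y_*+O(g)$, so $z_E(y)=z+O(g)$ and $\beta\ge b-O(g)$. On the other hand, (13) gives $\eta(\beta)\ge\eta(b)-g$. Thus $\beta=b+O(g)$.

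Define $0<\zeta<\zeta'$ by
$$\eta(\zeta')=\chi_*+g+\eta(\beta),\qquad\eta(\zeta)=\eta(\zeta')+\mathsf e .$$
Both numbers are $z+O(g)$. Put $s=z-\zeta$ and $t=2\beta\cos\vartheta-z-\zeta$. Then $s+t=\mu$ and $t-s=2(\beta-b)\cos\vartheta$. Expanding $\eta(\zeta)-\eta(\beta)=\chi_*+g+\mathsf e$ gives
$$p\,[(1-w)s+wt]=g+O(g^{5/4}).\tag{14}$$

On the support of $\mathbb P$, (13) gives $z\ge\zeta'$ and $z_E\ge\zeta'$. Moreover,
$$z+z_E=2\cos\vartheta\,(z\cos\vartheta+y\sin\vartheta)\le2\beta\cos\vartheta,$$
so $z_E-\zeta\le t$. Hence $s,t>0$, and the limiting distribution of $T$ is supported in $[s(\zeta'-\zeta),\,st]$.

**The leakage:** By (10)–(12), both $\Pr\{J<\zeta_n\}$ and $\Pr\{|J'|<\zeta_n\}$ are at most $e^{-n\mathsf e+o(n)}$. We have
$$\|(1-\Pi')\Pi\sqrt{\pi_n}\|_2\le\|\{|J'|<\zeta_n\}\sqrt{\pi_n}\|_2+\|(1-\Pi)\sqrt{\pi_n}\|_2+\|\{-J'\ge\zeta_n\}\Pi\| .$$
Lemma 4 applies to the last term with $\psi=\frac\pi2-\vartheta$ and $x\to b(\cos\vartheta-\sin\vartheta)+O(g)$. Its exponent is bounded away from zero as $g\to0$. Therefore
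$$\sum_v\langle v|\pi_n|v\rangle\,\ell(v)\le e^{-n\mathsf e+o(n)},$$
where the sum is over the eigenvectors of $T$ in $\Pi\mathcal V_j$.

Those with eigenvalue within $o(1)$ of $[s(\zeta'-\zeta),st]$ have total weight $1-o(1)$. One of them thus satisfies $\ell(v)\le e^{-n\mathsf e+o(n)}$, and its eigenvalue tends to some $h\in(0,st]$. It follows that
$$\mathsf e\overset a\le\frac{\Phi(s+t,h)}{\sqrt z\sin\vartheta}+o(g^{3/2})\overset b\le\frac{\Psi(s,t)}{\sqrt z\sin\vartheta}+o(g^{3/2})\overset c\le c_*g^{3/2}+o(g^{3/2}),$$
where $a$ is Lemma 3, $b$ is monotonicity in $h$, and $c$ follows from (14) and homogeneity. ∎

### D. Proof of Theorem 2: achievability

Fix $\lambda\in(0,1)$ and $s_0,t_0>0$ with $(1-w)s_0+wt_0<1$. Put
$$s=gs_0/p,\qquad t=gt_0/p,\qquad\zeta=z-s,\qquad y=y_*+\frac{t-s}{\sin2\vartheta}.$$
Let $\rho$ have Bloch vector $(y,0,z)$, of length $\beta$. Then $z_E(y)=\zeta+t$ and $\beta=b+\frac{t-s}{2\cos\vartheta}+O(g^2)$. Hence
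$$\mu=s+t+O(g^2),\qquad\eta(\zeta)-\eta(\beta)=\chi_*+g[(1-w)s_0+wt_0]+O(g^2).\tag{15}$$

Let $\Gamma$ project onto the blocks with $|2j/n-\beta|\le n^{-1/4}$. Define the projector $Q=\Gamma\,\Pi\,\{T\ge\lambda st\}$ and the matrices
$$W_0=\Pi'Q\sqrt{\rho^{\otimes n}},\qquad W=\{\zeta_n<J\le z_+\}\,f_n(J)\,W_0 .$$
We apply Lemma 1 in the form (5), with $M_n=\lceil e^{nR}\rceil$ and $\Pi_E=\{J>\zeta_n-2g^{9/8}\}$.

**The marginal on $S$:** In $\rho^{\otimes n}$, the mean squares of $A-s$ and $A'-t$ are $O(1/n)$. The same holds for $T-st$, by the identity $AA'-st=A(A'-t)+t(A-s)$ and its counterpart for $A'A$. Chebyshev's inequality and Fact 3 give
$$\|W_0-\sqrt{\rho^{\otimes n}}\|_2=O(n^{-1/2}).$$
With items 1 and 2 of Lemma 5, this shows that $\|W\|_2\to1$.

The observable $J$ has the same binomial distribution $P_n$ in $\rho^{\otimes n}$ and $\sigma^{\otimes n}$. For its eigenvalues $u\in[z_-,z_+]$, Stirling's bound gives $P_n(u)\ge(2n)^{-1/2}e^{-n(u-z)^2/(1-z^2)}$. Items 1 and 3 of Lemma 5 now yield
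$$\|\{J=u\}W\|_2\le|f_n(u)|\big(\sqrt{P_n(u)}+O(n^{-1/2})\big)\le(1+o(1))\sqrt{P_n(u)}.$$
For the other eigenvalues the left side is zero. This proves (6).

**The term $M_n\gamma D$:** Each eigenvalue of $\rho^{\otimes n}$ in block $j$ has multiplicity at least $d_j$, so $\|W\|^2\le e^{-n\eta(\beta)+o(n)}$. We can take $D=\operatorname{rank}\Pi_E\le e^{n\eta(\zeta-2g^{9/8})+o(n)}$. By (15),
$$M_n\gamma D\le\exp\big(-ng\,[1-(1-w)s_0-wt_0-O(g^{1/8})]+o(n)\big).\tag{16}$$

**The term $\xi$:** Each multiplication by $J$ changes the eigenvalue of $J'$ by at most $2/n$. So the range of $f_n(J)W_0$ lies in that of $\{J'>\zeta_n-2g^{9/8}\}=G^{\dagger\otimes n}\Pi_EG^{\otimes n}$. For large $n$ it follows that
$$\sqrt\xi\le\|f_n(J)W_0-W\|_2\le2\|(1-\Pi)W_0\|_2+\sum_{u>z_+}|f_n(u)|\,\|\{J\ge u\}\Pi'\Gamma\|.\tag{17}$$

For the first term, $(1-\Pi)\Pi'Q=-(1-\Pi)(1-\Pi')Q$. Thus $\|(1-\Pi)W_0\|_2^2$ is at most the largest $\ell(v)$ among the eigenvectors selected by $Q$. By Lemma 3, this is at most $e^{-n\mathsf e_1+o(n)}$, where
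$$\mathsf e_1=\frac{\Phi(s+t,\lambda st)}{\sqrt z\sin\vartheta}-o(g^{3/2}).$$

For $u>z_+$, Chebyshev's bound on the growth of a polynomial outside $[-1,z_+]$ gives $|f_n(u)|\le2\exp(2g^{9/8}n\sqrt{u-z})$. Lemma 4 applies with $\psi=\vartheta$ and $x\ge(u-z)/3$. Since $u-z\ge g^{7/8}$, the sum in (17) is at most $\exp(-ng^{21/16}/20+o(n))$ for small $g$.

This last exponent and the exponent in (16) both exceed $\mathsf e_1=O(g^{3/2})$ for small $g$. Lemma 1 therefore gives $\varepsilon_n\to0$ and $e_{\rm s}(C-g)\ge\mathsf e_1$. Hence
$$\liminf_{g\to0}\frac{e_{\rm s}(C-g)}{g^{3/2}}\ge\frac{\Phi(s_0+t_0,\lambda s_0t_0)}{p^{3/2}\sqrt z\sin\vartheta}.$$
Letting $\lambda\to1$ and optimizing over $s_0,t_0$ proves (3). ∎

## VI. Proof of Lemma 3

We work on $\mathcal V_j$, with $g$ small and $n$ large. Let $h_n\to h$ be the eigenvalue of $v$, and write $\ell=\ell(v)$. The eigenvalues of $A$ and $A'$ have modulus between $1/n$ and $2$, and $\|[A,A']\|\le2/n$.

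### A. Reduction to two coordinates

Identify $\mathcal V_j$ with the binary forms of degree $2j$. Since $\zeta_n>0$, the range of $\Pi$ consists of the multiples of the $k$th power of a linear form, for some $k>j$. The same holds for $\Pi'$, with a non-proportional linear form. As $2k>2j$, the two ranges intersect trivially. Thus $\ell>0$.

Put $q=\langle v|A^{-1}|v\rangle\ge1$. Then $\|A^{-1}v\|^2\le nq$. From $AA'=T+\frac12[A,A']$ we obtain
$$\langle v|A'|v\rangle=h_nq+\tfrac12\langle A^{-1}v|[A,A']v\rangle\ge h_nq-\sqrt{q/n}>0.\tag{18}$$
In particular $\ell<1$.

Let $v_\perp=(1-\Pi')v$. Since $\Pi v_\perp=\ell v$, we can write
$$v_\perp=\ell v+\sqrt{\ell(1-\ell)}\,v',$$
where $v'$ is a unit eigenvector of $T$ in the range of $1-\Pi$, with the same eigenvalue. As $A'$ commutes with $\Pi'$, (18) gives
$$\sqrt{\ell(1-\ell)}\,\langle v'|A'|v\rangle=\langle v_\perp|A'|v_\perp\rangle-\ell\langle v|A'|v\rangle\in[-4\ell,\,-\ell/n].$$

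Number the coordinates of $v$ and $v'$ in the eigenbasis of $A$ outward from zero. Thus $v_0$ and $v_0'$ belong to the eigenvalues $1/n$ and $-1/n$. Only one entry of $A'$ connects the two sides, and it tends to a nonzero constant. Consequently
$$\frac\ell{1-\ell}=|v_0v_0'|^2\,e^{O(\ln n)}.\tag{19}$$

### B. The allowed set

For $|\zeta+a|\le\beta$, define
$$m_0(a)=(\zeta+a)\cos2\vartheta-\zeta,\qquad m_1(a)=\sin2\vartheta\sqrt{\beta^2-(\zeta+a)^2}.$$
By the usual formulas for spin matrices, the diagonal and off-diagonal entries of $T$ at position $A=a$ converge uniformly to $a\,m_0(a)$ and $a\,m_1(a)/2$. Put
$$\kappa(a)=\operatorname{arcosh}\max\Big\{1,\frac{|h/a-m_0(a)|}{m_1(a)}\Big\}.$$
Call $a\ne0$ *allowed* if $m_0-m_1\le h/a\le m_0+m_1$, so that $\kappa$ vanishes there. We claim that the allowed points on each side of zero form an interval.

For $a>0$, we have $m_0(a)\le\beta\cos2\vartheta-\zeta<0$, so the left inequality always holds. The right inequality compares a convex function with a concave one and defines an interval.

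For $a<0$, the left inequality defines an interval for the same reason. For the right inequality, write $\zeta+a=\beta\cos\theta$ with $\theta\in[0,\pi]$. Then
$$m_0(a)+m_1(a)=\beta\cos(2\vartheta-\theta)-\zeta=\mu-a-2\beta\cos\vartheta\,[1-\cos(\theta-\vartheta)].\tag{20}$$
This concave function of $a$ is positive at $a=0$, because $\mu>0$ forces $\theta>\vartheta$ there. It is therefore increasing on the part of $a<0$ where it is negative. The function $h/a$ is negative and decreasing for $a<0$. So the right inequality also defines an interval, which proves the claim.

Let $a_-<0<a_+$ be the endpoints of the two intervals nearest to zero. The argument below shows that both intervals are nonempty.

### C. Size of the two coordinates

Let $T_N$ be the submatrix of $T$ on the first $N$ coordinates of the positive side. The three-term recurrence gives
$$\Big|\frac{v_N}{v_0}\Big|=\frac{|\det(h_n-T_N)|}{\prod_{k<N}|T_{k,k+1}|}.$$
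Suppose that $2N/n\to a>0$. The logarithm of the denominator, multiplied by $2/n$, tends to $\int_0^a\ln|x\,m_1(x)/2|\,dx$. Indeed, the off-diagonal entries are a constant times products of powers of arithmetic progressions, and the logarithmic singularities are integrable.

For the numerator we use Fact 5 and the identity
$$\frac1\pi\int_0^\pi\ln|h-xm_0(x)-xm_1(x)\cos\varphi|\,d\varphi=\ln|x\,m_1(x)/2|+\kappa(x).$$
The function $\ln|h-\cdot|$ is upper semicontinuous, so
$$\limsup\frac2n\ln\Big|\frac{v_N}{v_0}\Big|\le\int_0^a\kappa .\tag{21}$$

Choose $N$ to maximize $|v_N|$, so that $|v_N|\ge(n+1)^{-1/2}$. The eigenvalue equation gives $|h_n-T_{NN}|\le|T_{N,N-1}|+|T_{N,N+1}|$. Every limit point of $2N/n$ is thus allowed. Since $\kappa$ vanishes on the allowed interval, (21) gives
$$\limsup\Big(-\frac2n\ln|v_0|\Big)\le\int_0^{a_+}\kappa .$$
The same argument on the negative side gives $\limsup(-\frac2n\ln|v'_0|)\le\int_{a_-}^0\kappa$.

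For the opposite bound, take $a<a_+$. By Gershgorin's theorem, the spectrum of $T_N$ lies below $\max_{0\le x\le a}x(m_0(x)+m_1(x))+o(1)$, and this maximum is less than $h$. The logarithm is then continuous on a neighbourhood of the spectrum, and (21) holds as a limit with equality. Using $|v_N|\le1$ and letting $a\uparrow a_+$, we find that $-\frac2n\ln|v_0|\to\int_0^{a_+}\kappa>0$.

By (19) and $|v_0'|\le1$, every limit point of $-\frac1n\ln\ell$ lies between
$$\int_0^{a_+}\kappa\qquad\text{and}\qquad\int_{a_-}^{a_+}\kappa .\tag{22}$$

### D. Expansion for small $g$

By (20), $h\le a_+(\mu-a_+)$. Hence $a_+=O(g)$ and $h=O(g^2)$.

Near zero, $m_0-m_1$ is bounded above by a negative constant and $m_1$ is bounded below by a positive one. Thus $|a_-|=O(h)$, and $\kappa(a)\le\ln(O(h)/|a|)$ on $(a_-,0)$. The negative side therefore contributes $O(h)=O(g^2)$ to (22).

For $0<a<a_+$, we have $\theta-\vartheta=O(g)$ in (20), and $m_1(a)=2z\sin^2\vartheta+O(g)$. Hence
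$$\cosh\kappa(a)=1+\frac{h/a+a-\mu+O(g^2)}{2z\sin^2\vartheta+O(g)}.$$
Rescale $a$ and $\mu$ by $g$, and $h$ by $g^2$. We have $\operatorname{arcosh}(1+x)\le\sqrt{2x}$, with asymptotic equality as $x\to0$. Dominated convergence, along any sequence on which the rescaled parameters converge, gives uniformly
$$\int_0^{a_+}\kappa=\frac1{\sqrt z\sin\vartheta}\int_0^{a_+}\sqrt{(h/a+a-\mu)_+}\,da+o(g^{3/2}).$$

It remains to replace $a_+$ by $\mu/2$. If $a_+\le\mu/2$, the last integrand vanishes between these points, because $h\le a_+(\mu-a_+)$. If $a_+>\mu/2$, then $\mu/2$ is not allowed, so $h\ge\mu^2/4-O(g^3)$. Together with $h\le\mu^2/4-(a_+-\mu/2)^2$, this gives $a_+-\mu/2=O(g^{3/2})$. The replacement then costs $o(g^{3/2})$. ∎

## VII. Overlap bound and polynomial filter

*Proof of Lemma 4.* Let $\mathsf Z_1,\mathsf Z_2$ be the Pauli observables along the two directions. For $0<\theta\le1$, let $\lambda$ be the largest singular value of $e^{\theta\mathsf Z_1/2}e^{\theta\mathsf Z_2/2}$. This matrix has determinant one, so
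$$\lambda^2+\lambda^{-2}=\operatorname{Tr}e^{\theta\mathsf Z_1}e^{\theta\mathsf Z_2}=2+4\sinh^2\theta\cos^2\psi .$$
Hence $\ln\lambda\le\sinh\theta\cos\psi\le\theta\cos\psi+\theta^3/5$. On $\mathcal V_j$ the operator $e^{n\theta J_1/2}e^{n\theta J_2/2}$ has norm $\lambda^{2j}$. Therefore
$$\|\{J_1\ge u_1\}\{J_2\ge u_2\}\|\le e^{-n\theta(u_1+u_2)/2}\lambda^{2j}\le e^{-n(\theta x-\theta^3/5)}.$$
Take $\theta=\sqrt x$. ∎

*Proof of Lemma 5.* Parametrize $[-1,z_+]$ by $u=z_+-(1+z_+)\sin^2(\varphi/2)$ with $\varphi\in[0,\pi]$, and let $\varphi_0$ correspond to $u=z$. Put $r_n=(\ln n)^{1/4}/\sqrt n$. Let $I$ be the set of points within $r_n$ of $\pm\varphi_0+2\pi\mathbb Z$, and define
$$F(\varphi)=\Pr\{\varphi+\mathsf N\in I\},$$
where $\mathsf N$ is a centred normal variable of variance $1/(g^{3/4}n)$.

The function $F$ is even and periodic, and its $k$th Fourier coefficient has modulus at most $e^{-k^2/(2g^{3/4}n)}$. Truncating its series to $|k|\le g^{9/8}n$ changes it uniformly by at most $e^{-ng^{3/2}/2+o(n)}$. Since $u$ is affine in $\cos\varphi$, the truncation is a polynomial $f_n(u)$ of the required degree. Items 1 and 2 follow from $0\le F\le1$ and $\sqrt n\,r_n\to\infty$.

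On $[z_-,z_+]$ we have $|du/d\varphi|^2\le8g^{7/8}$. The normal tail bound and the inequality $(x-r)_+^2\ge x^2/2-r^2$ for $x,r\ge0$ give
$$F^2\le e^{-g^{3/4}n(|\varphi-\varphi_0|-r_n)_+^2}\le e^{\sqrt{\ln n}}\exp\Big(-\frac{n(u-z)^2}{16g^{1/8}}\Big).$$
For small $g$ this satisfies the bound in item 3. So does the squared truncation error, because $(u-z)^2\le g^{7/4}=o(g^{3/2})$. ∎

## VIII. Proof of Theorem 3

Among the minimizers in (2), choose $\rho$ for which $\tau=\Delta(G\rho G^\dagger)$ has the least entropy. Define
$$N_a=|a\rangle\langle a|-\sigma_{aa},\qquad K=-G^\dagger(\ln\tau)G-H(\tau).$$
These observables have mean zero in $\rho$.

**Vanishing commutators:** Conjugating $\rho$ by $e^{itN_a}$ preserves $\Delta(\rho)$ and $H(\rho)$. It changes $H(\tau)$ at the rate $\operatorname{Tr}\rho\,i[K,N_a]$. By the choice of $\rho$, this rate is zero for every $a$.

For $\theta\in[0,1]$, $\mathbf t\in\mathbb R^d$ and $s\in\mathbb R$, put
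$$\Upsilon(\theta,\mathbf t,s)=\ln\big\|e^{\theta K}e^{i\mathbf t\cdot\mathbf N}e^{(is-\theta)K}\sqrt\rho\,\big\|_2 .$$
This function vanishes when $\theta=0$ and when $\mathbf t=0$. At the origin, $\partial_\theta\partial_{t_a}\Upsilon=\operatorname{Tr}\rho\,i[K,N_a]=0$. Its third derivatives are bounded on the whole domain, since $\mathbf t$ and $s$ enter only through unitaries. Integrating the mixed derivatives gives a constant $\Lambda>0$ such that
$$\Upsilon(\theta,\mathbf t,s)\le\Lambda\theta\,(\theta^2+|\mathbf t|^2+s^2).\tag{23}$$

**The filters:** Let $c_0>0$ be a small constant, and put $\theta=\sqrt{c_0g/(6\Lambda)}$ and $\varsigma=4\Lambda\theta$. Let $\phi_L(u)=\Pr\{|u+\mathsf N|\le L\}$, where $\mathsf N$ is centred normal with variance $\varsigma n$. Write $\hat K$ and $\hat{\mathbf N}$ for the sums of $K$ and $\mathbf N$ over the $n$ systems. Define $f(\mathbf u)=\prod_a\phi_{n^{3/5}}(u_a)$ and
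$$W_0=\phi_{n^{2/3}}(\hat K)\sqrt{\rho^{\otimes n}}\,\{\rho^{\otimes n}\le e^{-nH(\rho)+n^{2/3}}\},\qquad W=\{|\hat{\mathbf N}|\le c_0gn\}\,f(\hat{\mathbf N})\,W_0 .$$
We use (5) with the diagonal projector $\Pi_E=G^{\otimes n}\{\hat K\le c_0gn\}G^{\dagger\otimes n}$.

Here $\|W\|^2\le e^{-nH(\rho)+o(n)}$. For small enough $c_0$ we can take $D\le e^{n(\max\{H(\sigma),H(\tau)\}+g/2)+o(n)}$. By (2), $M_n\gamma D\le e^{-ng/2+o(n)}$ for $M_n=\lceil e^{nR}\rceil$.

**The marginal on $S$:** Hoeffding's inequality gives $\|W_0-\sqrt{\rho^{\otimes n}}\|_2\le e^{-c'n^{1/3}}$ for some $c'>0$ and large $n$. As in Section VII,
$$f(\mathbf u)^2\le\exp\Big(-\frac{|\mathbf u|^2}{2\varsigma n}+O(n^{1/5})\Big).\tag{24}$$
The type $\hat{\mathbf N}=\mathbf u$ has the same probability in $\rho^{\otimes n}$ and $\sigma^{\otimes n}$. This probability is at least $(n+1)^{-d}\exp(-|\mathbf u|^2/(n\min_a\sigma_{aa}))$. For small $g$ we have $2\varsigma\le\min_a\sigma_{aa}$, and (6) follows by the argument of Section V-D.

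**The term $\xi$:** The Fourier transform of $\phi_L$ is $2s^{-1}\sin(Ls)\,e^{-\varsigma ns^2/2}$. Shifting the contour by $i\theta$ writes $\phi_L(u)$ as an integral of the functions $e^{(is-\theta)u}$, with a weight of modulus at most $Le^{L\theta}e^{\varsigma n(\theta^2-s^2)/2}$. Use this representation for $\phi_{n^{2/3}}(\hat K)$ and the unshifted one for $f$. The integrand is a tensor power, so (23) gives
$$\|e^{\theta\hat K}f(\hat{\mathbf N})W_0\|_2\le e^{o(n)}\iint e^{n[\varsigma(\theta^2-s^2-|\mathbf t|^2)/2+\Upsilon(\theta,\mathbf t,s)]}\,ds\,d\mathbf t\le e^{3\Lambda\theta^3n+o(n)}.$$
Since $3\Lambda\theta^3=\theta c_0g/2$, this bound and (24) imply
$$\begin{aligned}\sqrt\xi&\le e^{-\theta c_0gn}\|e^{\theta\hat K}f(\hat{\mathbf N})W_0\|_2+\|W-f(\hat{\mathbf N})W_0\|_2\\&\le e^{-n\theta c_0g/2+o(n)}+e^{-nc_0^2g^2/(4\varsigma)+o(n)}.\end{aligned}$$
Both exponents are positive multiples of $g^{3/2}$. Lemma 1 completes the proof. ∎

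## IX. Discussion

For the channels $\mathcal N_{z,\vartheta}$ with $w<1$, the rate of [1] is optimal, and its secrecy exponent can be raised to $(c_*+o(1))(C-R)^{3/2}$ and no further. The gain comes from Alice's ability to reshape the tails of the states that she steers. In a classical controlled-unitary channel she can remove the tails for $S$ and for $E$ together. In the qubit channel the two typical subspaces have no common vector within a spin block, and Lemma 3 measures how close she can come.

The special value $2\Psi(t,t)=\frac83t^{3/2}$ agrees with the exponent that Tracy and Widom found for the leading eigenvalues of the Airy kernel [21, Eq. (1.21)]. The coding problem also involves $s\ne t$, because the prescribed marginal on $S$ gives the two margins different costs in rate.

Three questions remain open. We have determined only the leading term of $e_{\rm s}$ at capacity, and not the whole curve. We have no matching converse for Theorem 3 outside the qubit family. Finally, we have shown only that the decoding error of our codes vanishes, so the joint trade-off between the error and secrecy exponents is still to be found.

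## Appendix

We prove Corollary 1 in three steps. Consider any choice of parameters for which (4) is positive. Write $Y=UV$, and recall that Bob's output is $X$.

**Step 1: The available slack is $O(g)$.** Since $\underline{\mathrm D}_{1+\alpha}$ is at least the relative entropy $\mathrm D$, positivity of (4) and the decoding conditions imply
$$R<I(V;X|U)-I(V;E|U)\le H(X|E),$$
$$R<I(Y;X)-I(Y;S)=H(X|S)-H(X|YS)-I(Y;S|X).$$
The first inequality and (9) give $H(X|S)\le R+g/(1-w)$. Hence
$$R_1+r-I(Y;S)\le\frac g{1-w},\qquad H(X|YS)+I(Y;S|X)\le\frac g{1-w}.\tag{25}$$

**Step 2: The conditional states converge.** By (9), every optimizer of (1) has $H(X|S)=C$. The optimizers form a convex set, and $H(X|S)=H(XS)-H(\sigma)$ is strictly concave. The optimizer is therefore unique. Its conditional states $\rho_0^*,\rho_1^*$ have Bloch vectors $(\pm y_*,0,z)$. They are invertible and differ from $\sigma$. By Step 1 and compactness, $\rho_{XS}$ approaches this optimizer as $g\to0$.

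On classical-quantum states $\omega_{XS}$, consider
$$F(\omega)=H(X|S)_\omega+\sum_x\omega_X(x)\,\mathrm D(\omega_{S|x}\|\rho_x^*).$$
This function is continuous and nonnegative. It vanishes only at the two states $|x\rangle\langle x|\otimes\rho_x^*$, because $\rho_0^*$ and $\rho_1^*$ are not orthogonal. By (25),
$$\mathbb E_YF(\rho_{XS|Y})=H(X|YS)+I(Y;S|X)+\sum_x\rho_X(x)\,\mathrm D(\rho_{S|x}\|\rho_x^*)\to0 .$$
So $\rho_{S|Y}$ approaches $\{\rho_0^*,\rho_1^*\}$ in probability, uniformly over the choices considered.

**Step 3: The quadratic bound.** The divergence $\underline{\mathrm D}_{1+\alpha}(\rho\|\sigma)$ is nondecreasing in $\alpha$. Its derivative at $\alpha=0$ is half the relative entropy variance [29], which is positive for invertible $\rho\ne\sigma$. It is also jointly smooth in $\alpha$ and invertible $\rho$. There is thus $c>0$ such that
$$\underline{\mathrm D}_{1+\alpha}(\rho\|\sigma)\ge\mathrm D(\rho\|\sigma)+2c\alpha$$
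for all $\alpha\in(0,1)$ and all $\rho$ near $\rho_0^*$ or $\rho_1^*$. For small $g$, Jensen's inequality and Step 2 give
$$\underline{\mathrm D}_{1+\alpha}(\rho_{YS}\|\rho_Y\otimes\sigma)\ge\mathbb E_Y\underline{\mathrm D}_{1+\alpha}(\rho_{S|Y}\|\sigma)\ge I(Y;S)+c\alpha .$$
Using the second entry of (4) and then (25), we conclude that (4) is at most
$$\alpha\Big(\frac g{1-w}-c\alpha\Big)\le\frac{g^2}{4c(1-w)^2}.$$
Together with Theorem 2, this proves Corollary 1. ∎
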